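# Exact MDL segmentation of integer-valued autoregressions and other regular time series models with a near-linear expected number of fits

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose the shared-core scan (SCS), a method without tuning parameters that finds the global minimizer of the additive minimum description length (MDL) criterion for multiple change-points. We bound its expected number of segment fits for smooth, locally non-degenerate losses of fixed dimension and short-memory data. The loss may be non-convex and need not have sufficient statistics, the data may be discrete, and the parameters may be constrained. We apply the bound to thinning-based count autoregressions with exponential moments whose innovations take the values 0 and 1 with probability bounded below. If the true parameters stay away from the one-dimensional faces of the parameter space, then $n(\log n)^{O(1)}$ fits suffice for any $m\le n^{2/3}$ change-points, whatever their positions and sizes. The same holds for any number of polylogarithmically spaced change-points, in which case INGARCH(1,1) models are also covered. Without the condition on faces, the bound is $n^{3/2}(\log n)^{O(1)}$. Optimal partitioning uses order $n^2$ fits.

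**Keywords:** Count time series · Multiple change-points estimation · Minimum description length · Exact algorithm · Computational complexity

## 1 Introduction

A count series observed over a long period seldom keeps the same dynamics. A common approach cuts it into homogeneous pieces and lets an information criterion choose the cuts and the model of each piece. For continuous-valued series, see Davis et al. (2006, 2008). For counts, see Diop and Kengne (2021) and Sheng and Wang (2024), who study the generalized conditional integer-valued autoregressive (GCINAR) model. Our main examples are its thinning-based members and their INGARCH counterparts.

**Definition 1.** Fix $\delta\in(0,1/2)$, put $X_t=0$ for $t\le0$, and let $\xi_t(\theta)=\beta_0+\sum_{k\ge1}c_k(\theta)X_{t-k}$, in one of two forms.

- *GCINAR:* $c_k=\beta_k$ for $k\le p_{\max}$ and $c_k=0$ otherwise, with $\Theta=\{\delta\le\beta_0\le1/\delta,\ \beta_k\ge0,\ \sum_{k\ge1}\beta_k\le1-\delta\}$. Order $p$ corresponds to the face $\Theta_p$ on which $\beta_k=0$ for $k>p$.
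- *INGARCH(1,1):* $c_k=\beta_1(1-\alpha)\alpha^{k-1}$, with $(\beta_0,\beta_1,\alpha)\in\Theta=[\delta,1/\delta]\times[\delta,1-\delta]\times[0,1-\delta]$.

The process with change-points $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$ is
$$X_t=Z_t+\sum_{k\ge1}\sum_{i=1}^{X_{t-k}}Y_{t,k,i}.\tag{1.1}$$
All $Z_t$ and $Y_{t,k,i}$ are independent and $\mathbb N_0$-valued. For $\tau_{j-1}<t\le\tau_j$ their laws depend only on $j$ and $k$, and their means are $\beta_{0,j}$ and $c_k(\theta_j)$, where $\theta_j\in\Theta$.

Let $f_t=\xi_t-X_t\log\xi_t$ be the Poisson quasi-likelihood loss, and let $\Lambda_{s,t}=\sum_{s<i\le t}f_i$. The additive MDL criterion for the GCINAR model is
$$\sum_{j=1}^{m+1}\Big\{\min_{\Theta_{p_j}}\Lambda_{\tau_{j-1},\tau_j}+\log n+\log p_j+\frac{p_j+1}{2}\log(\tau_j-\tau_{j-1})\Big\}.\tag{1.2}$$
This is the objective of the partitioning algorithm in the appendix of Sheng and Wang (2024). Like that algorithm, it omits the term $\log m$ of the full code length. For INGARCH(1,1) we use the penalty $\log n+\frac32\log(\tau_j-\tau_{j-1})$.

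The difficulty is the minimization. Optimal partitioning (Jackson et al., 2005) fits order $n^2$ segments, and genetic algorithms do not certify their answer. The likelihood ratio scan methods of Yau and Zhao (2016), Ng et al. (2022) and Sheng and Wang (2024) are fast, but they minimize only over a screened set of locations that depends on a window. In the comparison of Sheng and Wang, the global genetic search is more accurate than the scan and about a thousand times slower.

Pruning preserves exactness, but its reach is limited. PELT (Killick et al., 2012) is proved to have linear expected cost when the number of changes grows linearly with $n$. Functional pruning (Rigaill, 2015; Maidstone et al., 2017) is designed for one parameter. Its multi-parameter developments (Pishchagina et al., 2024; Runge et al., 2025) are formulated for independent exponential-family data, and the convex-hull bounds of Pishchagina et al. (2025) concern a single change. For general losses, Zhang and Dawn (2023) accelerate the individual fits by approximating them. We know of no published subquadratic guarantee for the exact minimization of (1.2) when changes are sparse.

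The contributions of this paper are the following.

- We give an algorithm that is exact for every data set (Theorem 1).
- For smooth, locally non-degenerate losses of short-memory data, we prove that its expected number of fits is near-linear unless one-parameter submodels are competitive over much of the series. In that case the exponent is at most $3/2$ (Theorem 2). No convexity, sufficient statistic, noise density or jump size is required.
- Under the distributional assumption H.3 below, we verify these conditions for both models of Definition 1 with polylogarithmic spacing (Theorem 3), and for the GCINAR model with arbitrary spacing (Theorem 4).

The recursion over pairs of cells follows the dual-tree pattern of Gray and Moore (2001). Using the noise in the input to bound a running time is the idea of smoothed analysis (Spielman and Teng, 2004).

Section 2 describes the method, Section 3 states the complexity results, and Section 4 concludes. The proofs are in the Appendix.

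## 2 Exact change-points estimation based on the three-step SCS

From now on the $f_t$ are general losses, twice continuously differentiable on $\Theta$.

***Notations:***

- $\Theta\subset\mathbb R^d$ is a fixed, compact, $d$-dimensional simple polytope, meaning that each vertex lies on exactly $d$ facets. Boxes and both sets in Definition 1 are simple. An *edge* is a closed one-dimensional face.
- A *model* is a pair $(\Phi,\pi)$, where $\Phi$ is a face of $\Theta$ and $\pi\ge0$ is concave and nondecreasing on $[1,n]$. Its cost is $D_{\Phi,\pi}(s,t)=\min_\Phi\Lambda_{s,t}+\pi(t-s)$.
- $\mathcal M$ is a list of models of fixed size that contains some $(\Theta,\pi_0)$. With $(\Phi,\pi)$ it also contains $(\Phi',\pi)$ for every nonempty face $\Phi'$ of $\Phi$. Adding these faces does not change the optimum.
- $F(t)$ is the least total cost of a segmentation of $(0,t]$ with a model for each segment, and $F(0)=0$.
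- A *fit* is the minimization over a face of one sum $\Lambda_{u,v}$, or of a nonnegative combination of two such sums. Its value is returned with error at most $\varepsilon$, where $0\le\varepsilon\le n^{-2}$. Exact fits correspond to $\varepsilon=0$.
- A *cell* is an integer interval $(a,a+h]$, where $h$ is a power of two dividing $a$. Indices above $n$ are ignored.

***Assumptions:***

**H.1** There are an integer $K\ge\max(2,\log n)$ bounding all penalties and independent random elements $\eta_t$ such that $f_t$ is measurable with respect to $\mathcal F_t=\sigma(\eta_s,s\le t)$. There are also losses $\tilde f_t$, depending only on $\eta_{t-K+1},\dots,\eta_t$, whose derivatives of orders $0$ to $3$ are bounded by $K$. With probability at least $1-1/n$, the derivatives of orders $0$ to $2$ of every $f_t-\tilde f_t$ are bounded by $1/n$ on $\Theta$.

Write $\tilde\Lambda_{u,v}=\sum_{u<t\le v}\tilde f_t$ and $\bar\Lambda_{u,v}=\mathrm E\tilde\Lambda_{u,v}$. Fix a power of two $\Delta\ge K^9$, and call the cells of length $\Delta$ contained in $(0,n]$ *blocks*. A point $\theta$ is *plausible* for a block $B$ if
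$$\bar\Lambda_{u,v}(\theta)\le\min_\Theta\bar\Lambda_{u,v}+3K^3\sqrt{v-u}\qquad\text{for all }(u,v]\subset B.$$

**H.2** For each block $B$ there is a compact convex set $Q_B\subset\Theta$, containing every point of $\Theta$ within $1/\Delta$ of a plausible point, on which
$$\nabla^2\bar\Lambda_B(\theta)\succeq(\Delta/K)\,\mathrm{Id},\qquad \mathrm{Cov}\{\nabla\tilde\Lambda_B(\theta)\}\succeq(\Delta/K)\,\mathrm{Id}.$$

**H.3** In Definition 1 there is a constant $\kappa>0$ such that, for all indices,
$$\mathrm P(Z_t=0)\ge\kappa,\quad \mathrm P(Z_t=1)\ge\kappa,\quad \mathrm Ee^{\kappa Z_t}\le1/\kappa,\quad \mathrm E\big[Y_{t,k,i}e^{\kappa Y_{t,k,i}}\big]\le\mathrm EY_{t,k,i}/\kappa.$$

H.1 expresses smoothness and short memory. H.2 asks that the two information matrices be positive near the parameters that fit a block well. H.3 is used only to verify H.1 and H.2 for count models. It holds for binomial, Poisson and negative binomial thinning with Poisson or geometric innovations. The algorithm uses none of these constants.

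The algorithm maintains values $U(t)$, initialized by $U(0)=0$ and $U(t)=\min_{\mathcal M}D_{\Phi,\pi}(0,t)$. To *try* $s$ for $t$ in a model means to replace $U(t)$ by $U(s)+D_{\Phi,\pi}(s,t)$ if this is smaller, recording $s$ and the model.

The procedure $\mathrm{Scan}(T,\mathcal S)$ receives a cell $T=(a,a+h]$ and a list $\mathcal S$ of entries $(\Phi,\pi,S)$, where $S=(b-h,b]$ is a cell with $b\le a$. It performs the three steps below. The first call takes the smallest cell containing $(0,n]$ and an empty list.

### 2.1 First Step: lower bounds from a shared core

Every segment $(s,t]$ with $s\in S$ and $t\in T$ contains the *core* $(b,a]$. We give half of the core to each end:
$$g_s^-=\Lambda_{s,b}+\tfrac12\Lambda_{b,a},\qquad g_t^+=\tfrac12\Lambda_{b,a}+\Lambda_{a,t}.$$
Put $A^-(s)=\min_\Phi g^-_s$ and $A^+(t)=\min_\Phi g^+_t$. Since $g_s^-+g_t^+=\Lambda_{s,t}$,
$$A^-(s)+A^+(t)\le\min_\Phi\Lambda_{s,t}.\tag{2.1}$$
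For an empty core this is the inequality behind PELT. For each entry and each $t\in T$, compute
$$V(t)=\min_{s\in S}\{U(s)+A^-(s)+\pi(t-s)\}+A^+(t)$$
and a minimizer $s(t)$. Concavity of $\pi$ allows $s(t)$ to be chosen monotone. Monotone matrix search (Aggarwal et al., 1987) therefore finds all $s(t)$ in $O(h\log 2h)$ operations, after at most $2h$ fits.

### 2.2 Second Step: upper bounds

For each $t\in T$, try $a$ in the model $(\Theta,\pi_0)$. For each entry and each $t\in T$, try $s(t)$ in the model of that entry.

### 2.3 Third Step: discard and refine

If $h=1$, return. Otherwise an entry *survives* if $V(t)<U(t)-3\varepsilon$ for some $t\in T$. Form $\mathcal S'$ by replacing each surviving entry with two entries, one for each half of $S$. Let $T_1,T_2$ be the halves of $T$. Call $\mathrm{Scan}(T_1,\mathcal S')$, and then
$$\mathrm{Scan}\big(T_2,\ \mathcal S'\cup\{(\Phi,\pi,T_1):(\Phi,\pi)\in\mathcal M\}\big).$$
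When the first call ends, the segmentation is read backwards from the records.

**Theorem 1.** *For every data set, the SCS uses $O(n^2)$ fits and operations and returns a segmentation of cost at most $F(n)+6n\varepsilon$. With exact fits it returns a global minimizer.*

## 3 Computational issues

### 3.1 Computational complexity for general losses

Let $\mathcal W_n$ be the total number of fits and other operations. Call a block an *edge block* if one of its plausible points lies on an edge of $\Theta$.

**Theorem 2.** *Suppose H.1 and H.2 hold, and let $N$ be the number of edge blocks. Then*
$$\mathrm E\,\mathcal W_n\le\Delta^{C}\big(n+N^{3/2}\big),$$
*where $C$ depends only on $\Theta$ and $|\mathcal M|$.*

In our applications $\Delta$ is of order a power of $\log n$. The theorem assumes no piecewise structure and no lower bound on the penalty.

**Remark 1.** The proof needs no information about the optimal segmentation. Ignoring logarithms, a core of length $L$ typically makes (2.1) accurate to order $h/L$. The relevant values $F(s)$ are determined before most of the core is observed, and the noise in the core then leaves few parameter regions competitive to that accuracy. Cells competing in the same region must have nearly equal cumulative scores. A score process of dimension at least two seldom revisits a given region, so there are few such cells. On an edge the score is one-dimensional and returns more often, which produces the term $N^{3/2}$.

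### 3.2 Computational complexity for count models

Consider the MDL criteria of Section 1. Let $n_e$ be the total length of the segments whose parameter $\theta_j$ lies within $\kappa$ of an edge of $\Theta$. For the GCINAR model and small $\kappa$, we have $n_e=0$ if the $\beta_{0,j}$ stay away from $\delta$ and $1/\delta$, and the sums $\sum_{k\ge1}\beta_{k,j}$ stay away from $0$ and $1-\delta$. Individual coefficients may vanish.

Below, $C$ depends only on $\delta,\kappa$ and $p_{\max}$. The change-points, parameters and laws may depend on $n$, and the jumps may be arbitrarily small.

**Theorem 3.** *Consider either model of Definition 1 under H.3. If all segments have length at least $(\log n)^{100}$, then*
$$\mathrm E\,\mathcal W_n\le C(\log n)^C\big(n+n_e^{3/2}\big).$$
*The same holds if the segments are independent stretches of the corresponding stationary processes.*

**Theorem 4.** *For the GCINAR process (1.1) under H.3, with any $m$ change-points in any positions,*
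$$\mathrm E\,\mathcal W_n\le C(\log n)^C\big\{n+(m+n_e)^{3/2}\big\}.$$

### 3.3 The cost of a fit

In these models a fit does not require a pass through its segment. We count real arithmetic, comparisons and logarithms at unit cost.

**Corollary 1.** *In the setting of Theorem 3 or 4, fix $A>0$. A segmentation of cost at most $F(n)+n^{-A}$ can be computed in an expected number of operations, including those inside the fits, that satisfies the same bound with a larger $C$ depending also on $A$.*

## 4 Conclusion and discussion

Under the conditions above and away from the edges, global minimization of the additive MDL criterion costs the same as a scan, up to logarithmic factors. This includes order selection for the GCINAR model and, with polylogarithmic spacing, the non-convex INGARCH(1,1) quasi-likelihood. Sheng and Wang (2024) name INGARCH models as a direction for further work.

The results are asymptotic. The powers of $\log n$ are large and have not been optimized, and we report no numerical experiments. For one-parameter models and long serially uncorrelated GCINAR segments we prove only the exponent $3/2$. The non-additive term $\log m$ is not treated.

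## Appendix

**Proof of Theorem 1.** When $\mathrm{Scan}((a,a+h],\cdot)$ starts, the values $U(s)$, $s\le a$, are final. Fix $1\le s<t$ and a model. The cell containing $s$ enters the list when the recursion separates $s$ from $t$. It is then refined along with the cell containing $t$, until it is discarded or $s$ is tried at $h=1$. By (2.1), in either case
$$U(t)\le U(s)+D_{\Phi,\pi}(s,t)+5\varepsilon\tag{A.1}$$
from that moment on. The initialization covers $s=0$. The recorded predecessor $s$ of $t$ satisfies $U(t)\ge U(s)+D_{\Phi,\pi}(s,t)-\varepsilon$. Hence the final values obey
$$F(t)-n\varepsilon\le U(t)\le F(t)+5n\varepsilon,\tag{A.2}$$
and the output costs at most $U(n)+n\varepsilon$. At length $h$ there are $O(n^2/h^2)$ entries, each costing $O(h\log2h)$. Summing over $h$ gives $O(n^2)$. ∎

### Lemmas for Theorem 2

We may assume that $n$, and hence $K$, is large. Write $x\lesssim y$ for $x\le\Delta^Cy$, and $O^*(y)$ for a quantity whose absolute value is $\lesssim y$. Here $C$ depends only on $\Theta$ and $|\mathcal M|$. In particular $\log n\lesssim1$.

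Each vertex of $\Theta$ defines affine coordinates in which the facets through it lie in the coordinate hyperplanes and $\Theta\subset[0,\infty)^d$. By compactness there is $r_0>0$ such that every point of $\Theta$ has, in one of these systems, an $r_0$-neighbourhood in which $\Theta$ coincides with $[0,\infty)^d$. Changing the system changes norms only by constants. We write $\nabla_{\mathcal I}$ for the gradient in a set $\mathcal I$ of these coordinates.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-2/n$ on which the approximation in H.1 holds and*
$$|\nabla^j(\Lambda_{u,v}-\bar\Lambda_{u,v})(\theta)|\le K^3\sqrt{v-u}\qquad(j=0,1,2;\ u<v;\ \theta\in\Theta).$$

**Proof.** Split $\tilde\Lambda_{u,v}$ into $K$ sums of independent terms. Apply Hoeffding's inequality to each, with a union bound over $u,v$ and a $1/n$-net of $\Theta$. This gives the bound $CK^2\sqrt{(v-u)\log n}$. The derivative bounds extend it to $\Theta$, and H.1 transfers it to $\Lambda$. ∎

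**Lemma 2.** *Let $y$ be a real function on an integer interval of length $\lambda$, with $y(v)-y(u)\ge-M\sqrt{v-u}$ for $u<v$. Consider non-overlapping subintervals on each of which $y$ has oscillation at least $x>0$ and takes a value in a given band of width $W$. Their number is at most $C(1+W/x+M^2\lambda/x^2)$.*

**Proof.** The claim is trivial if $x\le4M$, so let $x>4M$. Divide the line into strips of width $x/4$. On each subinterval $y$ crosses one of the at most $4W/x+4$ strips lying within $x/2$ of the band.

A minimal downcrossing of a strip lasts at least $(x/4M)^2>1$ steps. Each of its steps has an endpoint whose value is strictly inside that strip, so a step belongs to at most two minimal downcrossings. There are thus at most $32M^2\lambda/x^2$ downcrossings in all. Each strip has at most one more upcrossing than downcrossings. ∎

**Lemma 3.** *Let $(u,v]$ be a union of blocks, let $\theta$ belong to all their sets $Q_B$, and let $|\mathcal I|=k\ge1$. For $x\ge1$ and any $\mathcal F_u$-measurable $y$,*
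$$\mathrm P\big(|\nabla_{\mathcal I}\tilde\Lambda_{u,v}(\theta)-y|\le x\mid\mathcal F_u\big)\lesssim\big(x/\sqrt{v-u}\big)^k.$$

**Proof.** Condition also on the last $K$ variables $\eta_t$ of every block. The block scores $\nabla\tilde\Lambda_B(\theta)$ are then independent and bounded by $K\Delta$. Changing the conditioning variables changes a block score by at most $4K^2$. By H.2, its conditional standard deviation in each direction is therefore at least $\sqrt{\Delta/K}-4K^2\ge1$, whatever their values.

Symmetrize and use $\cos z\le1-z^2/4$ for $|z|\le1$. It follows that the characteristic function of $\nabla_{\mathcal I}\tilde\Lambda_B(\theta)$ has modulus at most $e^{-c|\omega|^2}$ for $|\omega|\le c/(K\Delta)$. Esseen's (1968) inequality states that a random vector $\Xi\in\mathbb R^k$ with characteristic function $\varphi$ satisfies
$$\sup_y\mathrm P(|\Xi-y|\le r)\le C_kr^k\int_{|\omega|\le1/r}|\varphi(\omega)|\,d\omega.$$
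Apply it to the sum of the $(v-u)/\Delta$ block scores, with $r=K\Delta x/c$. ∎

For non-adjacent cells $S,T$ of length $h$, take the largest $L$ for which the cells $I\supset S$ and $J\supset T$ of length $L$ are distinct and non-adjacent. We call $(I,J)$ a *box*. The gap $G$ between $I$ and $J$ has length $L$ or $2L$. There are at most $2n/L$ boxes of size $L$, and each index lies in at most three of their gaps.

Fix a box and a length $h\ge h_0$, where $h_0\ge\Delta$ is a power of $\Delta$ chosen below. Let $b_0$ be the right endpoint of $I$. Call $(S,T,t)$ *live* for $(\Phi,\pi)$ if $(\Phi,\pi,S)$ is on the list of $T$ and $V(t)<U(t)-3\varepsilon$ in the third step. From here on, $U(t)$ denotes its value at that step. For a live triple put $s=s(t)$, and let $\theta^-,\theta^+$ be exact minimizers of $g_s^-,g_t^+$ over $\Phi$. By (A.2),
$$F(s)+A^-(s)+A^+(t)+\pi(t-s)\le U(t)+1/n.\tag{A.3}$$

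**Lemma 4.** *There is a deterministic $\theta^\circ\in\Theta$ such that, on $\Omega$, every live triple of the box has the following properties. The points $\theta^\pm$ are distinct, they are plausible for every block of the core, $|\theta^\pm-\theta^\circ|\lesssim L^{-1/2}$, and*
$$\Lambda_{u,v}(\theta^\pm)\le\min_\Theta\Lambda_{u,v}+12K\qquad\text{for all }(u,v]\subset(b,a].\tag{A.4}$$

**Proof.** If $\theta^-=\theta^+$, then (2.1) is an equality. Trying $s(t)$ then gives $U(t)\le V(t)+3\varepsilon$, a contradiction.

Since $a$ has been tried, (A.2) and (A.3) yield
$$F(s)+\Lambda_{s,b}(\theta^-)+\tfrac12\Lambda_{b,a}(\theta^-)+\tfrac12\Lambda_{b,a}(\theta^+)\le F(a)+K+1.$$
Cutting $(s,a]$ at $b,u,v$ gives, for each sign,
$$F(a)\le F(s)+\Lambda_{s,b}(\theta^-)+\Lambda_{b,a}(\theta^\pm)-\{\Lambda_{u,v}(\theta^\pm)-\min_\Theta\Lambda_{u,v}\}+4K.$$
Averaging over the two signs proves (A.4), and Lemma 1 then gives plausibility.

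Let $\theta^\circ$ minimize $\bar\Lambda_G$ over the convex set $\bigcap_{B\subset G}Q_B$. If that set is empty, there is no live triple on $\Omega$. Otherwise H.2, Lemma 1 and (A.4) give
$$\frac L{2K}|\theta^\pm-\theta^\circ|^2\le\bar\Lambda_G(\theta^\pm)-\bar\Lambda_G(\theta^\circ)\le12K+K^3\sqrt{2L}\,|\theta^\pm-\theta^\circ|.\qquad∎$$

Use the coordinate system attached to $\theta^\circ$, and put $\mathcal N=\{\theta\in\Theta:|\theta-\theta^\circ|\le RL^{-1/2}\}$. Take $R\lesssim1$ so large that $\mathcal N$ contains all points of $\Theta$ within $2dL^{-1/2}$ of any $\theta^\pm$ in Lemma 4. Then choose $h_0\ge16K^2\Delta$ so large that $RL^{-1/2}\le r_0/4$ and $\mathcal N$ has diameter at most $1/\Delta$ in the original coordinates.

Let $\mathcal Z$ be the union of the cores of all triples, in this box and at this length, that are live for some model and some outcome in $\Omega$. It is a *deterministic* interval, because every core contains $G$. By Lemma 4, $\mathcal N\subset Q_B$ for every block $B\subset\mathcal Z$.

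Define the deterministic path $\gamma(u)=\nabla\bar\Lambda_{0,u}(\theta^\circ)$. On $\Omega$, Lemma 1 and the bound on second derivatives give
$$|\nabla\Lambda_{u,v}(\theta)-\{\gamma(v)-\gamma(u)\}|\lesssim\sqrt{v-u}\qquad(\theta\in\mathcal N,\ v-u\le4L).\tag{A.5}$$
The same holds for $\tilde\Lambda$.

The *type* of a live triple is the nonempty set $\mathcal I=\{i:\theta^-_i>0\text{ or }\theta_i^+>0\}$. First-order optimality gives
$$\partial_ig_s^-(\theta^-)=0\quad\text{or}\quad\partial_ig_t^+(\theta^+)=0\qquad(i\in\mathcal I).\tag{A.6}$$
For a cell $S$, let $\mathrm{osc}_{\mathcal I}S$ be the largest oscillation of $\gamma_i$, $i\in\mathcal I$, over $S$ together with its left endpoint.

**Lemma 5.** *(a) For every $i$ and every $(u,v]\subset\mathcal Z$, we have $\gamma_i(u)-\gamma_i(v)\lesssim\sqrt{v-u}$.*

*(b) On $\Omega$, a live triple of type $\mathcal I$ with $S,T\subset\mathcal Z$ satisfies*
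$$|\gamma_{\mathcal I}(b)-\gamma_{\mathcal I}(b_0)|+|\gamma_{\mathcal I}(a)-\gamma_{\mathcal I}(b_0)|\lesssim\sqrt L.$$

*(c) If moreover $w\ge\max(\sqrt h,\mathrm{osc}_{\mathcal I}S,\mathrm{osc}_{\mathcal I}T)$, then*
$$\Lambda_{s,t}(\theta^-)-A^-(s)-A^+(t)\lesssim w^2/L,\qquad|\nabla_{\mathcal I}\Lambda_{s,t}(\theta^-)|\lesssim w.$$

**Proof.** (a) After splitting at $b_0$, we may assume that $(u,v]$ lies in one core. Take an outcome in $\Omega$ for which the corresponding triple is live. The point $\theta^-+r_0\mathbf e_i/(2\sqrt{v-u})$ belongs to $\Theta$, where $\mathbf e_i$ is the $i$th unit vector. Comparing with it in (A.4) gives $-\partial_i\Lambda_{u,v}(\theta^-)\lesssim\sqrt{v-u}$. Now use (A.5).

(b) Split the core at $b_0$. The vanishing derivative in (A.6) becomes a sum of three terms, each bounded below by $-\Delta^C\sqrt L$ by (a) and (A.5). Each term is therefore $O^*(\sqrt L)$, and (A.5) gives the claim.

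(c) By H.2 and Lemma 1, each block in $\mathcal Z$ has Hessian at least $\Delta/(2K)$ on $\mathcal N$, in the original coordinates. Hence $g_t^+$ has Hessian at least $L/(4K)-2K\Delta\ge L/(8K)$ there.

Put $\psi=g_t^+-g_s^-=\Lambda_{a,t}-\Lambda_{s,b}$. By (A.5), $|\nabla_{\mathcal I}\psi|\lesssim w$ on $\mathcal N$. Since $g_s^-(\theta^-)\le g_s^-(\theta^+)$,
$$L|\theta^--\theta^+|^2\lesssim g_t^+(\theta^-)-g_t^+(\theta^+)\le\psi(\theta^-)-\psi(\theta^+)\lesssim w|\theta^--\theta^+|.$$
Thus $|\theta^--\theta^+|\lesssim w/L$ and $g_t^+(\theta^-)-g_t^+(\theta^+)\lesssim w^2/L$, which is the first claim. By (A.6), one of $\partial_ig_s^-(\theta^-)$ and $\partial_ig_t^+(\theta^-)$ is $O^*(w)$ for each $i\in\mathcal I$. Their difference is also $O^*(w)$, which gives the second claim. ∎

Now fix a model $(\Phi,\pi)$, a type $\mathcal I$ with $|\mathcal I|=k$, and $w\in\{\sqrt h,2\sqrt h,4\sqrt h,\dots\}$ with $w\le\sqrt L$. A cell of length $h$ is *tame* if it lies in $\mathcal Z$ and has $\mathrm{osc}_{\mathcal I}\le w$. A tame cell is *rough* if $\mathrm{osc}_{\mathcal I}>w/2$ or if $w=\sqrt h$. Both notions are deterministic. Lemmas 2 and 5(a) give the following count, which is trivial when $w=\sqrt h$.

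> **(R)** Let $\lambda\ge w^2$. In a subinterval of $\mathcal Z$ of length at most $\lambda$, only $O^*(\lambda/w^2)$ rough cells have an endpoint at which $\gamma_{\mathcal I}$ is within $O^*(\sqrt\lambda)$ of a given vector.

Put $\rho=w/L$. Let $\mathcal G$ consist of the points of $\mathcal N$ whose coordinates in $\mathcal I$ are positive multiples of $\rho$ and whose other coordinates vanish. Then $|\mathcal G|\lesssim(\sqrt L/w)^k$.

**Lemma 6.** *For each tame $T\subset J$ there are events $E_{T,\zeta}$, $\zeta\in\mathcal G$, with $\sum_\zeta\mathrm P(E_{T,\zeta})\lesssim1$ and the following property. On $\Omega$, if $S$ is tame and $(S,T,t)$ is live of type $\mathcal I$, then for some $\zeta$ the event $E_{T,\zeta}$ occurs and $|\nabla_{\mathcal I}\tilde\Lambda_{b,a}(\zeta)|\lesssim w$.*

**Proof.** Among the points $s'$ of the tame cells of $I$, let $s_\zeta$ be the first minimizer of
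$$F(s')+\Lambda_{s',b_0}(\zeta)+\pi(a-s').$$
It is $\mathcal F_{b_0}$-measurable. For a sufficiently large $C$, define
$$E_{T,\zeta}=\big\{|\nabla_{\mathcal I}\Lambda_{s_\zeta,b_0}(\zeta)+\nabla_{\mathcal I}\tilde\Lambda_{b_0,a}(\zeta)|\le\Delta^Cw\big\}.$$
As $a-b_0\ge L$, Lemma 3 gives $\mathrm P(E_{T,\zeta})\lesssim(w/\sqrt L)^k$. This proves the bound on the sum.

Take a live triple as in the statement, and let $\Phi'\subset\Phi$ be the smallest face containing $\theta^\pm$. Near $\theta^\circ$, this face consists of the nonnegative points that vanish outside $\mathcal I$. We claim that every point $s'$ of a tame cell $S'\subset I$ satisfies
$$U(t)\le F(s')+D_{\Phi',\pi}(s',t)+O^*(w^2/L).\tag{A.7}$$
There are three cases, and in each we use (A.2) to replace $U(s')$ by $F(s')$.

- If $(\Phi',\pi,S')$ is not on the list of $T$, an ancestor was discarded and (A.1) applies.
- If it is on the list but $(S',T,t)$ is not live for it, its lower bound satisfies $U(t)\le V(t)+3\varepsilon$, and (2.1) applies.
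- If $(S',T,t)$ is live for it, its type is contained in $\mathcal I$. Lemma 5(c) and the second step give $U(t)\le V(t)+O^*(w^2/L)$, and (2.1) applies again.

Define $\zeta\in\mathcal G$ by $\zeta_i=\rho(\lfloor\theta^-_i/\rho\rfloor+1)$ for $i\in\mathcal I$. Lemma 5(c) and Taylor's formula give
$$\Lambda_{s,t}(\zeta)\le A^-(s)+A^+(t)+O^*(w^2/L),\qquad|\nabla_{\mathcal I}\Lambda_{s,t}(\zeta)|\lesssim w.\tag{A.8}$$
By concavity, $0\le\pi(t-s')-\pi(a-s')\le2Kh/L$ for $s'\in I$. Now use in turn the definition of $s_\zeta$, then (A.8) with (A.3), and then (A.7). Up to errors $O^*(w^2/L)$,
$$F(s_\zeta)+\Lambda_{s_\zeta,t}(\zeta)+\pi(t-s_\zeta)\le F(s)+\Lambda_{s,t}(\zeta)+\pi(t-s)\le U(t)\le F(s_\zeta)+D_{\Phi',\pi}(s_\zeta,t).$$
So $\zeta$ minimizes $\Lambda_{s_\zeta,t}$ over $\Phi'$ up to $O^*(w^2/L)$. The points $\zeta\pm\rho\mathbf e_i$, $i\in\mathcal I$, lie in $\Phi'$, and comparing with them gives $|\nabla_{\mathcal I}\Lambda_{s_\zeta,t}(\zeta)|\lesssim w$.

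By tameness and (A.5), the pieces $(s,b]$ and $(a,t]$ contribute $O^*(w)$ to these scores. Removing $(a,t]$ from the last bound gives $E_{T,\zeta}$. Removing both pieces from (A.8) gives the remaining assertion. ∎

Put $\chi=1$ if $k\ge2$, and $\chi=\sqrt L/w$ if $k=1$.

**Lemma 7.** *Fix $\zeta\in\mathcal G$ and $x$ with $w\le x\lesssim w$. On $\Omega$, outside an event of probability $n^{-d-5}$, the following holds. Any family of tame cells of $I$ whose right endpoints satisfy $|\nabla_{\mathcal I}\tilde\Lambda_{b,b'}(\zeta)|\le x$ pairwise has $O^*(\chi w^2/h)$ members, of which $O^*(\chi)$ are rough.*

**Proof.** Call $b<b'$ *close* if the stated inequality holds. On $\Omega$, (A.5) shows that close endpoints satisfy the deterministic condition
$$|\gamma_{\mathcal I}(b')-\gamma_{\mathcal I}(b)|\le\Delta^C\big(w+\sqrt{b'-b}\big).$$
Call endpoints satisfying this condition *compatible*.

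Set $\mu=w^2/h$ when counting tame cells and $\mu=1$ when counting rough cells. For fixed $b$, the number of compatible $b'\le b+2^iw^2$ is $O^*(\mu2^i)$. This is clear for tame cells and follows from (R) for rough cells. By Lemma 3, the conditional probabilities given $\mathcal F_b$ that these $b'$ are close to $b$ sum to at most a deterministic $\Gamma\ge1$, where
$$\Gamma\lesssim\mu\sum_{i\ge0:\ 2^iw^2\le2L}2^{i(1-k/2)}\lesssim\mu\chi.$$

We finish with the moment argument of Khasminskii (1959). By successive conditioning, the expected number of increasing $j$-tuples whose consecutive members are compatible and close is at most $n\Gamma^{j-1}$. A family with at least $ej\Gamma$ members contains at least $(e\Gamma)^j$ such tuples. By Markov's inequality this has probability at most $ne^{-j}$. Take $j=\lceil(d+7)\log n\rceil$. ∎

**Proof of Theorem 2.** Intersect $\Omega$ with the events of Lemma 7 for all boxes, lengths, types, $w$ and $\zeta$. There are at most $n^{d+4}$ choices, so the complement has probability $O(1/n)$. By Theorem 1 it contributes $O(n)$ to the expected work. All counts below are made on the intersection.

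A surviving pair $(S,T)$ produces at most four pairs at the next length. A pair of length below $h_0$ either descends from a survivor of length $h_0$ or lies inside one cell of that length. Hence
$$\mathcal W_n\lesssim n+\sum_{h\ge h_0}h\cdot\#\{\text{surviving pairs of length }h\}.\tag{A.9}$$
Adjacent pairs contribute $O^*(n)$. For the others, fix a box, a length, a model and a type.

All cells of surviving pairs lie in $\mathcal Z$, except possibly one at each end. These two cells belong to at most $2L/h$ pairs. By Lemmas 2 and 5(a,b), only $O^*(1)$ cells of the remaining pairs have $\mathrm{osc}_{\mathcal I}>\sqrt L/2$, and they belong to $O^*(L/h)$ pairs. For every other pair, take the least $w$ that makes both cells tame. Then $w\le\sqrt L$, and at least one of the two cells is rough.

Fix $w$. Lemma 6 assigns to each such pair a point $\zeta$ for which $E_{T,\zeta}$ occurs. It also shows that the cells $S$ sharing the same $T$ and $\zeta$ form a family as in Lemma 7.

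- For pairs with $S$ rough, there are at most $L/h$ cells $T$, and $O^*(\chi)$ cells $S$ for each event $E_{T,\zeta}$ that occurs.
- For pairs with $T$ rough, Lemma 5(b) and (R) confine $T$ to a deterministic set of $O^*(L/w^2)$ cells. There are $O^*(\chi w^2/h)$ cells $S$ for each event that occurs.

Since $\sum_\zeta\mathrm P(E_{T,\zeta})\lesssim1$, the expected number of pairs is $O^*(\chi L/h)$ in both cases.

Types with $k\ge2$ thus contribute $O^*(L)$ per box to (A.9), and $O^*(n)$ in total. Types with $k=1$ contribute $O^*(L^{3/2})$ per box. For them $\theta^-$ lies on an edge, so by Lemma 4 every block of the gap is an edge block. This requires $L\le N\Delta$, and it holds for at most $3N\Delta/L$ boxes of size $L$. Their total contribution is $O^*(N^{3/2})$. ∎

### Proofs for the count models

Take $K=\lceil(\log n)^5\rceil$, and let $\Delta$ be the least power of two that is at least $K^{19}$. Throughout, $n$ is large. Let $f_t^*$ denote the loss of the stationary process with the laws of a given segment, computed from its infinite past.

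**Lemma 8.** *Under H.3, assumption H.1 holds. Moreover, the suprema over $\Theta$ of the derivatives of orders $0$ to $2$ of $f_t-\tilde f_t$ have $L^2$ norm at most $n^{-2}$. The same approximation holds for $f_t^*$.*

**Proof.** For small $\nu>0$, H.3 gives $\mathrm Ee^{\nu Y_{t,k,i}}\le\exp\{\nu c_k(1+C\nu)\}$. Conditioning on the past and applying Hölder's inequality,
$$\mathrm Ee^{\nu X_t}\le C\Big(\sup_{s<t}\mathrm Ee^{\nu X_s}\Big)^{1-\delta/2}.$$
Hence $\sup_t\mathrm Ee^{\nu X_t}\le C$.

Let $\eta_t$ collect $Z_t$ and all $Y_{t,k,i}$, and let $X^{(u)}\le X$ solve (1.1) with zero values up to time $u$. Choose $q<1$ such that $\sum_kc_k(\theta)q^{-k}\le1$ on $\Theta$. The differences $r_t=\mathrm E(X_t-X_t^{(u)})$ are bounded and satisfy $r_t=\sum_kc_kr_{t-k}$ for $t>u$. By induction,
$$\mathrm P(X_t\ne X_t^{(u)})\le r_t\le Cq^{t-u}.$$

The stationary process is the increasing limit of $X^{(u)}$ as $u\to-\infty$, and it obeys the same two bounds. For independent stationary segments, include the presample history of segment $j+1$ in $\eta_{\tau_j+1}$, and put $X_t^{(u)}=X_t$ whenever some $\tau_j$ lies in $[u,t)$. The two bounds again hold.

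Let $\tilde f_t$ be the loss computed from the values $\min(X_s^{(t-K)},M)$, $t-K<s\le t$, with zeros before them, where $M=C'\log n$. Its derivatives up to order three are $O(M^4)$, hence at most $K$. For lags below $K/2$, these values differ from $X_s$ with probability at most any prescribed power of $1/n$, once $C'$ is large. The coefficients of the other lags, and their derivatives, decay geometrically.

On $\{\xi\ge\delta\}$, the loss and its first two derivatives are locally Lipschitz in $(X_t,\xi,\nabla\xi,\nabla^2\xi)$, with constants of polynomial growth. Hölder's inequality now gives the $L^2$ bound. Chebyshev's inequality and a union bound give H.1. ∎

**Lemma 9.** *Under H.3, for a segment with parameter $\theta_j$,*
$$\mathrm E\{f_t^*(\theta)-f_t^*(\theta_j)\}\ge c|\theta-\theta_j|^2,\qquad\mathrm E\nabla^2f_t^*(\theta_j)\succeq c\,\mathrm{Id},$$
*and the $\nabla f_t^*(\theta_j)$ are martingale differences with covariance at least $c\,\mathrm{Id}$.*

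**Proof.** The variables $X_t-\xi_t(\theta_j)$ are martingale differences with conditional variance at least $\mathrm{Var}\,Z_t\ge\kappa^2$. As $|1-\sum_kc_ke^{ik\omega}|\le2$, the spectral representation gives
$$\mathrm{Var}\sum_{k\ge1}a_kX_{t-k}\ge\frac{\kappa^2}4\sum_{k\ge1}a_k^2.$$

In both models, the map from the coordinates other than $\beta_0$ to $(c_k)_{k\ge1}$ is Lipschitz into $\ell^1$ and has a Lipschitz inverse for the $\ell^2$ norm. For INGARCH this follows from $c_1\ge\delta^2$, $\alpha=c_2/c_1$ and $\beta_1=c_1/(1-\alpha)$. Put $\Xi=\xi_t(\theta)-\xi_t(\theta_j)$. Its variance controls these coordinates, and its mean then controls $\beta_0$. Thus $\mathrm E\,\Xi^2\ge c|\theta-\theta_j|^2$.

For any $W>0$ with bounded second moment, the Cauchy–Schwarz inequality gives
$$\mathrm E(\Xi^2/W)\ge(\mathrm E\,\Xi^2)^2/\mathrm E(\Xi^2W)\ge c|\theta-\theta_j|^2.$$
The first claim follows from $x-y-y\log(x/y)\ge(x-y)^2/\{2\max(x,y)\}$.

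The same argument applied to directional derivatives shows that $\mathrm E(\nabla\xi_t\nabla\xi_t^\top/\xi_t^r)\succeq c\,\mathrm{Id}$ for $r=1,2$. At $\theta_j$ the mean Hessian is this matrix with $r=1$, and the score is $(1-X_t/\xi_t)\nabla\xi_t$. ∎

**Proof of Theorem 3.** Call $t$ *settled* if $\tau_{j-1}+K<t\le\tau_j$ for some $j$. Since $\Delta\le(\log n)^{100}$, a block $B$ contains at most two runs of settled indices and at most $2K$ other indices. Call a run *long* if its length $\lambda$ is at least $K^{15}$. At most $3K^{15}$ indices of $B$ lie outside the long runs.

On a run, the $\tilde f_t$ have the same joint law as in the stationary process. By Lemmas 8 and 9, a plausible $\theta$ therefore satisfies $c\lambda|\theta-\theta_j|^2\le3K^3\sqrt\lambda+1$. For each long run this gives
$$|\theta-\theta_j|\le CK^{-9/4}.\tag{A.10}$$

Let $Q_B$ be the set of points of $\Theta$ within $K^{-2}$ of the parameter of every long run. It is compact and convex, and it contains the neighbourhood required in H.2. On $Q_B$ the mean Hessian is at least
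$$(\Delta-3K^{15})(c/2-1/K)-3K^{16}\ge\Delta/K.$$

Next write $\nabla\tilde\Lambda_B(\theta)$ as the sum of the $\nabla\tilde f_t(\theta_j)$ over the long runs, plus a remainder. Distinct runs are independent, so by Lemmas 8 and 9 the sum has variance at least $c\Delta$ in every direction. The remainder is a sum of $K$-dependent terms. These are bounded by $1/K$ on the long runs and by $K$ elsewhere, so its variance is at most $2K(\Delta K^{-2}+3K^{17})=o(\Delta)$. This proves H.2.

By (A.10), every edge block meets a segment counted in $n_e$. Hence $N\le n_e$, and Theorem 2 applies. ∎

**Proof of Theorem 4.** Write $p=p_{\max}$. We verify H.2 with $Q_B=\Theta$. By Lemma 8, it suffices to prove lower bounds $c\Delta$ for the true losses.

Since $\mathrm P(Y_{t,k,i}=0)\ge\delta$,
$$\mathrm P(X_t=x\mid\mathcal F_{t-1})\ge\kappa\,\delta^{X_{t-1}+\dots+X_{t-p}}\qquad(x=0,1).\tag{A.11}$$
The means are bounded. By Jensen's inequality, every binary word of length at most $3p+1$ therefore occurs at any given position with probability at least $c$.

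We have $\nabla^2f_t=X_tz_tz_t^\top/\xi_t^2$, where $z_t=(1,X_{t-1},\dots,X_{t-p})^\top$. Consider the words in which $X_t=1$ and at most one lag is nonzero. Their vectors $z_t$ span $\mathbb R^{p+1}$, so $\mathrm E\nabla^2f_t\succeq c\,\mathrm{Id}$ for $t>p$.

For the covariance, consider binary words of length $3p+1$. Let $\mathsf w_*$ be the zero word, let $\mathsf w_0$ have a single one at position $p+1$, and let $\mathsf w_k$ have ones at positions $p+1$ and $p+1+k$, for $1\le k\le p$. All these words begin and end with $p$ zeros. Put $\sigma=\sum_{k\ge1}\beta_k$. Replacing $\mathsf w_*$ by $\mathsf w_0$, or $\mathsf w_0$ by $\mathsf w_k$, changes the total loss by
$$\phi_0=\sigma-\log\beta_0\qquad\text{or}\qquad\phi_k=\sigma-\log(\beta_0+\beta_k),$$
respectively.

The gradients of $\phi_0,\dots,\phi_p$ are linearly independent. Indeed, suppose $v$ is orthogonal to all of them, and put $y=\sum_{k\ge1}v_k$. Then $v_k=y\beta_k$ for every $k\ge0$, so $y=y\sigma$. As $\sigma<1$, this forces $v=0$. By compactness, for every $\theta$ and every unit vector $v$ there is a $k$ with $|v^\top\nabla\phi_k(\theta)|\ge c$.

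Fix this $k$, and cut $B$ into slots of length $3p+1$. Call a slot *free* if it holds one of the two words that define $\phi_k$. Condition on the set of free slots and on all observations outside them. The process is Markov of order $p$, and the zeros at both ends of each word make the path probability factorize. The choices in the free slots are therefore independent, and by (A.11) each has probability bounded below. Consequently
$$\mathrm{Var}\{v^\top\nabla\Lambda_B(\theta)\}\ge c\,\mathrm E\,\#\{\text{free slots}\}\ge c'\Delta.$$
This proves H.2.

At most $m$ blocks meet two or more segments. Every other block contains a long run, so (A.10) applies to it. Hence $N\le m+n_e$, and Theorem 2 completes the proof. ∎

**Proof of Corollary 1.** Take $\varepsilon=n^{-A-2}/6$, and put $M=2+\max_tX_t$. On a fixed complex neighbourhood of $\Theta$ we have $|\nabla\xi_t|\le CM$. So every $f_t$ is holomorphic, and bounded by a polynomial in $M$, on polydiscs of radius $c/M$ centred in $\Theta$.

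Cover $\Theta$ by $O(M^d)$ cubes of half that radius. On each cube, a Taylor polynomial of degree $O(\log nM)$ approximates $f_t$ within $\varepsilon/(4n)$, and only $O(\log nM)$ lags are needed for this accuracy. Store cumulative sums of the coefficients. This takes $n(M\log n)^{O(1)}$ operations.

A fit now amounts to minimizing one polynomial on each cube, subject to linear constraints. Feasibility of $r$ polynomial inequalities of degree at most $D$ in $d$ variables can be decided in $(rD)^{O(d)}$ operations (Renegar, 1992). Bisection on the value therefore performs a fit within $\varepsilon$ in $(M\log n)^{O(1)}$ operations. The proof of Lemma 8 gives $\mathrm P(M>x)\le Cne^{-\nu x}$. With the deterministic bound of Theorem 1, this shows that outcomes with $M>C'\log n$ contribute $O(1)$ to the expected cost when $C'$ is large. Theorems 1, 3 and 4 give the result. ∎
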